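\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\area}{area}

\title{Graded MPFA: Nearly Eighth-Order Approximation of the Entire Pareto Front in Riemannian Bi-objective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MPFA method of Liu, Absil and Chen approximates the Pareto front of a bi-objective problem on a compact Riemannian manifold by cubic Hermite interpolation of scalarized minimizers. Its error bound requires unique nondegenerate minimizers and concerns only points traced by weighted sums. We remove these restrictions by grading the knots and modifying the scalarization. For arbitrary $C^\infty$ objectives and every $\delta>0$, $N$ anchor points give, with high probability, a hypervolume error $O(N^{-8+\delta})$ for the entire front, which may be nonconvex or disconnected. The uniform domination error is $O(N^{-5+\delta})$ in general and $O(N^{-8+\delta})$ for convex fronts. The constants depend on the objectives only through bounds on finitely many derivatives. We also prove that, for any method based on cubic arcs, the exponent $8$ cannot be increased and $\delta$ cannot be removed.
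\end{abstract}

\section{Introduction}\label{sec1}

When two objectives conflict, the solution of an optimization problem is a whole set of trade-offs, called the Pareto front. Each point of the front usually costs one scalar optimization. It is therefore important to know how accurately the front can be recovered from a given number of scalar solves.

Let $\M$ be a compact Riemannian manifold. We study the problem
\begin{equation}\label{bo}
\min_{x\in\M}F(x):=(f_1(x),f_2(x))
\end{equation}
and its weighted-sum scalarization
\begin{equation}\label{sp}
\min_{x\in\M}\varphi_\mu(x):=f_1(x)+\mu f_2(x).
\end{equation}
We write $\gamma(\mu)$ for the solution of \eqref{sp} when it is unique. The manifold Pareto front approximation (MPFA) method of Liu, Absil and Chen \cite{lac} computes $\gamma$ and $\dot\gamma$ at $N$ equally spaced parameters. It joins these anchor points by the Hermite interpolant $\tilde\gamma$ of Zimmermann \cite{z20}. Suppose that $f_1,f_2\in C^2$ and that every $\varphi_\mu$, $\mu>0$, has a unique minimizer with invertible Hessian. Then \cite[Theorem 1]{lac} gives, on a compact range of weights,
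\begin{equation}\label{old}
\sup_\mu\dist(\gamma(\mu),\tilde\gamma(\mu))\le C\,[\Delta\,\omega(\Delta)+\eta\Delta].
\end{equation}
Here $\Delta$ is the mesh size, $\omega$ is a modulus of continuity of the velocity in normal coordinates, and $\eta$ is the error in the velocity data. The same order is obtained in objective space \cite[Theorem 2]{lac}.

Higher orders are known when the path is smooth. S\'eguin and Kressner \cite{sk} extend the classical fourth-order Hermite estimate to manifolds. Dong, Grigas and Gupta \cite{dgg} obtain high-order rates for smooth solution paths of strongly convex problems. Such bounds involve derivatives of the path, which can blow up as the problem degenerates. Without regularity of the path, Giesen et al.\ \cite{glms} approximate the optimal value of \eqref{sp} to order $N^{-2}$. For nonconvex fronts, Lovison \cite{lov} proves quadratic convergence of piecewise linear approximations under transversality assumptions, and Magron, Henrion and Lasserre \cite{mhl} give convergent relaxations for polynomial data. Recent work also studies the placement of weights \cite{surf} and continuation through singularities \cite{mklk}.

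Smooth objectives, however, do not imply a smooth path. Minimizers can jump or degenerate infinitely often, and weighted sums can miss most of the front. Does cubic interpolation keep its high order when nothing but smoothness of $f_1$ and $f_2$ is assumed? We show that it does, up to an arbitrarily small loss in the exponent. For $C^\infty$ objectives and any $\delta>0$, the results are the following.
\begin{itemize}
\item Under the uniqueness and nondegeneracy assumptions of \cite{lac}, a graded partition gives errors $O(\lambda^{-\delta}N^{-4})$ on the manifold and $O(\lambda^{-\delta}N^{-8})$ on the front. Here $\lambda$ is the quadratic growth constant of \eqref{sp} (Theorem~\ref{thm:path} and Corollary~\ref{cor:path}). With equally spaced knots, the constant on the manifold can be of order $\lambda^{-4}$ or worse.
\item With no uniqueness, nondegeneracy or convexity assumption, the entire front is approximated with hypervolume error $O(N^{-8+\delta})$ and uniform error $O(N^{-5+\delta})$. The uniform error is $O(N^{-8+\delta})$ if the front is convex. This is the main result (Theorem~\ref{thm:front}).
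\item There is a $C^\infty$ problem with a convex front for which no unions of $N$ cubic arcs have hypervolume or uniform error $O(N^{-8})$. For $C^r$ objectives on the same manifold, the optimal hypervolume exponent is $8-\Theta(1/r)$ (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients are borrowed. Replacing smooth data by polynomials, cutting at sign changes of derivatives, and grading geometrically toward the cuts are ideas of Yomdin \cite{y87,y05,y15}. The scalarization for nonconvex fronts is a penalty form of the $\varepsilon$-constraint method \cite{m99}. Generic linear perturbations are known to produce quadratic growth; see, e.g., \cite{dil}. The quantitative version below argues one coordinate at a time, as in the isolation lemma \cite{mvv}. It is also standard that the error in the optimal value is quadratic in the error of the minimizer, as used in \cite{dgg}. To our knowledge, the rates for the entire front and the matching lower bounds are new.

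Section~\ref{sec2} fixes notation and states the results we quote. Section~\ref{sec3} describes the method, and Section~\ref{sec4} proves the error bounds. Section~\ref{sec5} gives lower bounds on explicit test problems, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

Throughout, $\M$ is a compact connected smooth Riemannian manifold without boundary. By the Nash--Tognoli theorem \cite[Theorem 14.1.10]{bcr}, $\M$ is diffeomorphic to a nonsingular real algebraic set. We therefore regard $\M$ as a smooth submanifold of the closed unit ball of $\R^n$ that is the zero set of a polynomial. This embedding is fixed, and it need not be isometric. We write $|\cdot|$ for Euclidean vector and operator norms, and $\|\cdot\|$ for Riemannian norms. The distances $|x-y|$ and $\dist(x,y)$ are equivalent. Higher derivatives of curves in $\M$ are taken in $\R^n$.

Fix $\rho>0$ smaller than the injectivity radius. On balls of radius $\rho$, the maps $\Exp_q$ and $\Log_q$ have derivatives of every order bounded uniformly in $q$. The norm $\|u\|_{C^k}$ is the largest supremum norm of the covariant derivatives of $u$ of orders $0,\dots,k$. Unless stated otherwise,
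\begin{equation}\label{ass}
r\ge7,\qquad B\ge1,\qquad \|f_1\|_{C^r}\le B,\quad\|f_2\|_{C^r}\le B.
\end{equation}
The positive constants $C,c,h_0$, and numbered versions of $C,c$, depend only on $\M$, $r$ and $B$. Unnumbered constants may change from line to line. The exponents $A,A_0,A_1$ depend only on $\M$.

For $z,z'\in\R^2$, $z\preceq z'$ means $z'-z\in\R^2_+$, and $\one=(1,1)$. A point $x$ is \emph{efficient} if $F(y)\preceq F(x)$ implies $F(y)=F(x)$. The \emph{Pareto front} is the image of the efficient points. By compactness, for every $y$ there is an efficient $x$ with $F(x)\preceq F(y)$.

\begin{definition}
For a nonempty compact set $X\subset\M$, let $D(X):=F(X)+\R^2_+$ and
\begin{align*}
E_{\rm hv}(X)&:=\area\bigl([-B,B]^2\cap(D(\M)\setminus D(X))\bigr),\\
E_\infty(X)&:=\min\{t\ge0:\ F(\M)+t\one\subset D(X)\},\\
E_{\rm ws}(X)&:=\max_{w\in\R^2_+,\,|w|=1}\Bigl(\min_X\langle w,F\rangle-\min_\M\langle w,F\rangle\Bigr).
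\end{align*}
The front is called \emph{convex} if $D(\M)$ is convex.
\end{definition}

The first two quantities are the hypervolume gap and the additive $\varepsilon$-indicator \cite{zit}; we call $E_\infty$ the uniform error. The third is the error in solving all weighted sums at once. None of them changes when dominated points are deleted from $X$. Slicing along lines parallel to $\one$ gives
\begin{equation}\label{shift}
\area\bigl([-B,B]^2\cap(D(\M)\setminus(D(\M)+t\one))\bigr)\le Ct,\qquad t\ge0.
\end{equation}
In particular, $E_{\rm hv}\le CE_\infty$.

\begin{definition}
Let $0<\lambda\le1$. A function $u:\M\to\R$ is \emph{$\lambda$-regular} if there is $x\in\M$ such that
\[
u(y)-u(x)\ge\lambda|y-x|^2\qquad\text{for all }y\in\M.
\]
\end{definition}

\begin{definition}
A \emph{cubic arc} is a set $\Exp_q(P(J))$, where $J$ is a compact interval and $P:J\to T_q\M$ is a polynomial of degree at most three with $\|P\|\le\rho$ on $J$.

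Let $J=[\mu^-,\mu^+]$, $\dist(p,q)\le\rho$, $v_p\in T_p\M$ and $v_q\in T_q\M$. The \emph{Hermite interpolant} \cite{z20} of these data is $\tilde\gamma=\Exp_q\circ\tilde\Gamma$, where $\tilde\Gamma$ is the cubic with
\[
\tilde\Gamma(\mu^-)=\Log_qp,\quad\tilde\Gamma'(\mu^-)=d(\Log_q)_p v_p,\quad\tilde\Gamma(\mu^+)=0,\quad\tilde\Gamma'(\mu^+)=v_q.
\]
\end{definition}

If $\tilde\Gamma$ is the cubic Hermite interpolant of a $C^4$ curve $\Gamma$ in an inner product space, the classical estimates \cite{bp} give
\begin{equation}\label{herm}
\max_J\|\Gamma-\tilde\Gamma\|+|J|\max_J\|\Gamma'-\tilde\Gamma'\|\le C|J|^4\max_J\|\Gamma^{(4)}\|.
\end{equation}

We quote two further results. The first is Jackson's theorem on simultaneous approximation \cite[Theorem 1]{bbl}, applied to a compactly supported extension of $u$ to $\R^n$.

\begin{lemma}\label{lem:jackson}
For $u\in C^r(\M)$ and $k\ge6$, there is a polynomial $p$ on $\R^n$ of degree at most $k$ such that $\|u-p\|_{C^6(\M)}\le Ck^{6-r}\|u\|_{C^r}$.
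\end{lemma}

The second follows from effective quantifier elimination \cite[Theorem 14.16]{bpr}, by counting the roots of the resulting univariate polynomials.

\begin{lemma}\label{lem:qe}
For every $m$ there is $e(m)$ with the following property. Let $S\subset\R$ be defined by a prenex first-order formula with at most $m$ variables and $m$ real polynomials, each of degree at most $k\ge2$. Then $S$ has at most $k^{e(m)}$ boundary points.
\end{lemma}

\section{Graded MPFA Method}\label{sec3}

Algorithm~\ref{alg:graded} uses the same anchor problems, velocities and interpolant as MPFA, but places the knots differently. Its parameter interval may contain negative numbers. Algorithm~\ref{alg:entire} applies it to a modified pair of objectives in order to reach the entire front. The constant $\kappa$ comes from Lemma~\ref{lem:stable}, and the small constant $c_0\le1$ is fixed in the proof of Lemma~\ref{lem:mesh}.

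\begin{algorithm}[htbp]
\caption{Graded MPFA}\label{alg:graded}
\begin{algorithmic}[1]
\STATE \textbf{Given:} $f_1,f_2$, a compact interval $I\subset[-B,B]$, and $\lambda,h\in(0,1]$.
\STATE By Lemma~\ref{lem:jackson}, choose polynomials $p_1,p_2$ of degree at most $C\lambda^{-9/(r-6)}$ with $\|f_i-p_i\|_{C^6}\le\beta:=c_0\lambda^9$.
\STATE Let $\hat R$ be the set of $\mu\in I$ for which $p_1+\mu p_2$ is $\kappa\lambda$-regular on $\M$, and let $\hat\gamma(\mu)$ be its minimizer.
\STATE Let $\Sigma$ consist of the boundary points in $\R$ of $I$, of $\hat R$, and of the sets
\[
\{\mu\in\operatorname{int}\hat R:\ \hat\gamma_l^{(j)}(\mu)>0\},\qquad1\le l\le n,\quad1\le j\le5.
\]
\STATE Put $\ell(\mu):=\max\{\lambda^3,\min_{s\in\Sigma}|\mu-s|\}$. Starting from $I$, bisect any interval $J$ with $|J|>h\min_J\ell$ until none remains.
\STATE At each knot $\mu_i$, compute a global minimizer $x_i$ of $\varphi_{\mu_i}$. If its Hessian is invertible, put $v_i:=-\Hess\varphi_{\mu_i}(x_i)^{-1}\grad f_2(x_i)$.
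\STATE On each interval, form the Hermite interpolant $\tilde\gamma$. Skip the interval if the interpolant is undefined or $\max\|\tilde\Gamma\|>\rho$.
\RETURN the union $X$ of the remaining arcs.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Graded MPFA for the Entire Front}\label{alg:entire}
\begin{algorithmic}[1]
\STATE \textbf{Given:} $f_1,f_2$ and $h\in(0,1]$. Put $\sigma:=h^{16}$.
\STATE Draw $a$ uniformly from $[-1,1]^n$, and put $\bar f_1(x):=f_1(x)+\sigma\langle a,x\rangle$.
\STATE Run Algorithm~\ref{alg:graded} on the pair $(\tfrac12f_2^2+\sigma\bar f_1,\,-f_2)$, with $I=[-B-1,B]$, $\lambda=\sigma^4$ and the same $h$.
\RETURN its output $X$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:alg}
Up to an additive constant, the scalar function minimized in Algorithm~\ref{alg:entire} is
\begin{equation}\label{pen}
\psi_\mu(x):=\tfrac12(f_2(x)-\mu)^2+\sigma\bar f_1(x).
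\end{equation}
The modified pair satisfies \eqref{ass} with a larger bound $B'\ge B+1$ that is independent of $\sigma$ and $a$. Algorithm~\ref{alg:graded} is run with this bound. As in the analysis of \cite{lac}, anchor points are exact global minimizers, and we count their number. The set $\Sigma$ is obtained from $p_1,p_2$ by quantifier elimination and root finding, before any anchor is computed.
\end{remark}

We first show that regularity survives small perturbations.

\begin{lemma}\label{lem:stable}
There is $\kappa\in(0,1]$, depending only on $\M$, and for each $K$ there is $c_K>0$, with the following property. If $u$ is $\lambda$-regular, $\|u\|_{C^3}\le K$ and $\|\hat u-u\|_{C^2}\le c_K\lambda^3$, then $\hat u$ is $\kappa\lambda$-regular.
\end{lemma}

\begin{proof}
Let $x$ minimize $u$. The Hessian of $u\circ\Exp_x$ at $0$ is at least $2b\lambda\,\mathrm{Id}$, where $b>0$ depends only on $\M$. Hence there is $b'=b'(\M,K)\in(0,\rho]$ such that, for small $c_K$, the Hessian of $\hat u\circ\Exp_x$ is at least $b\lambda\,\mathrm{Id}$ on the ball of radius $b'\lambda$.

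Put $\varepsilon=c_K\lambda^3$. Any minimizer $\hat x$ of $\hat u$ satisfies $\lambda|\hat x-x|^2\le2\varepsilon$. For small $c_K$, every $y$ with $\dist(x,y)\ge b'\lambda$ satisfies $\lambda|y-x|^2>4\varepsilon$. Thus $\dist(x,\hat x)<b'\lambda$.

If $\dist(x,y)<b'\lambda$, strong convexity gives $\hat u(y)-\hat u(\hat x)\ge\kappa\lambda|y-\hat x|^2$ for some $\kappa=\kappa(\M)\le1/8$. Otherwise $|y-\hat x|\le2|y-x|$, and
\[
\hat u(y)-\hat u(\hat x)\ge\hat u(y)-\hat u(x)\ge\lambda|y-x|^2-2\varepsilon\ge\tfrac\lambda2|y-x|^2\ge\tfrac\lambda8|y-\hat x|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:deriv}
Let $\|e_1\|_{C^6},\|e_2\|_{C^6}\le1$ and $u_{\mu,s}:=\varphi_\mu+s(e_1+\mu e_2)$. Suppose that $|\mu|\le B$, $|s|\le1$ and $u_{\mu,s}$ is $\lambda$-regular. Then the minimizer $x(\cdot,\cdot)$ is unique and $C^5$ near $(\mu,s)$, and
\[
|\partial^\alpha x(\mu,s)|\le C\lambda^{1-2|\alpha|},\qquad1\le|\alpha|\le5.
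\]
\end{lemma}

\begin{proof}
Near $(\mu,s)$ the minimizer is unique by Lemma~\ref{lem:stable}, and it is continuous by compactness. In normal coordinates $\xi$ at $x(\mu,s)$, it solves $\nabla_\xi u=0$. This equation is $C^5$, and its Jacobian $Q$ in $\xi$ satisfies $\|Q^{-1}\|\le C/\lambda$ at the base point. The implicit function theorem shows that $\xi$ is $C^5$.

Apply $\partial^\alpha$ to the equation. Then $Q\,\partial^\alpha\xi$ is a sum of terms, each consisting of a bounded multilinear map applied to $m\ge0$ lower-order derivatives of $\xi$ of total order $k\le|\alpha|$. In each term, either $m\ge2$ or $k\le|\alpha|-1$. By induction, the term is at most $C\lambda^{m-2k}\le C\lambda^{2-2|\alpha|}$. This proves the bound for $\xi$, and the chain rule transfers it to $x$.
\end{proof}

Let $R_\lambda$ be the set of $\mu\in I$ for which $\varphi_\mu$ is $\lambda$-regular. An interval of the final partition is called \emph{good} if it meets $R_\lambda$. The next lemma shows that grading removes the negative powers of $\lambda$ from the derivative bounds, at a small cost in the number of knots.

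\begin{lemma}\label{lem:mesh}
For $0<h\le h_0$ and $0<\lambda\le1$, Algorithm~\ref{alg:graded} has the following properties.
\begin{enumerate}
\item[\bf(i)] The number of knots is at most $C_0h^{-1}\lambda^{-A_1/r}$.
\item[\bf(ii)] On every good interval $J$, the minimizer $\gamma(\mu)$ is unique, has an invertible Hessian, and is $C^5$ in $\mu$. Moreover,
\begin{equation}\label{scaled}
\max_J|\gamma^{(j)}|\le C(h/|J|)^j,\qquad1\le j\le4.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
If $\mu\in R_\lambda$, $\nu\in I$ and $|\nu-\mu|\le h_0\lambda^3$, then
$\|p_1+\nu p_2-\varphi_\mu\|_{C^2}\le(1+B)\beta+Bh_0\lambda^3$.
For small $c_0$ and $h_0$, Lemma~\ref{lem:stable} therefore gives
\begin{equation}\label{nbhd}
I\cap[\mu-h_0\lambda^3,\mu+h_0\lambda^3]\subset\hat R\qquad(\mu\in R_\lambda).
\end{equation}

Put $e_i=(p_i-f_i)/\beta$ in Lemma~\ref{lem:deriv}, so that $u_{\mu,0}=\varphi_\mu$ and $u_{\mu,\beta}=p_1+\mu p_2$. Let $\mu\in\hat R$ and $0\le s\le\beta$. Since $\|u_{\mu,s}-u_{\mu,\beta}\|_{C^2}\le(1+B)\beta$, the function $u_{\mu,s}$ is $\kappa^2\lambda$-regular if $c_0$ is small. Hence the minimizers $\gamma$ and $\hat\gamma$ are unique and nondegenerate on $\hat R$, and extend as $C^5$ curves to a neighborhood of it. Integrating the bound for $\partial_s\partial_\mu^jx$ over $[0,\beta]$, we obtain on $\hat R$
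\begin{equation}\label{compare}
|\gamma^{(j)}-\hat\gamma^{(j)}|\le C\beta\lambda^{-2j-1}\le C,\qquad|\gamma^{(j)}|\le C\lambda^{1-2j}\le C\lambda^{-3j},\qquad1\le j\le4.
\end{equation}

{\bf(i)} The graph of $\hat\gamma$ consists of the pairs $(\mu,x)\in I\times\M$ such that
\[
\forall y\in\M:\quad(p_1+\mu p_2)(y)-(p_1+\mu p_2)(x)\ge\kappa\lambda|y-x|^2.
\]
Interiors and derivatives are expressed by their usual $\varepsilon$--$\delta$ definitions. Thus each set defining $\Sigma$ has a first-order description in which the numbers of variables and polynomials depend only on $n$. The degrees are at most $C\lambda^{-9/(r-6)}$. Lemma~\ref{lem:qe} and $r-6\ge r/7$ give $\#\Sigma\le C\lambda^{-A_0/r}$.

The bisection terminates because $\ell\ge\lambda^3$. A final interval $J\ne I$ has a parent $J'$ with $2|J|>h\min_{J'}\ell$. Since $\ell$ is $1$-Lipschitz, $\ell\le4|J|/h$ on $J$, so $\int_Jd\mu/\ell\ge h/4$. The number of knots is therefore at most
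\begin{equation}\label{count}
2+\frac4h\int_I\frac{d\mu}{\ell(\mu)}\le\frac Ch\,\#\Sigma\,\log\frac2\lambda.
\end{equation}
As $\log(2/\lambda)\le C\lambda^{-1/r}$, we may take $A_1=A_0+1$.

{\bf(ii)} We claim that a good interval $J$ lies in $\hat R$. It meets $\hat R$ by \eqref{nbhd}. If $J\cap\Sigma=\emptyset$, it contains no boundary point of $\hat R$, and the claim follows. Otherwise $|J|\le h\lambda^3$, and \eqref{nbhd} applies.

Let $\mu\in\hat R$ have distance $t>0$ from $\Sigma$. Then $(\mu-t,\mu+t)\subset\hat R$. Fix a coordinate $u=\hat\gamma_l$ and $1\le j\le4$. Neither $u^{(j)}$ nor $u^{(j+1)}$ changes sign on this interval, so $|u^{(j)}|$ is monotone there. Hence $|u^{(j)}|\ge|u^{(j)}(\mu)|$ on one of $[\mu-t/2,\mu]$ and $[\mu,\mu+t/2]$.

On that interval, the $j$th difference of $u$ with step $t/(2j)$ equals $(t/(2j))^ju^{(j)}(\nu)$ for some $\nu$. Its absolute value is at most $2^j$ because $|u|\le1$. Thus $|\hat\gamma^{(j)}(\mu)|\le Ct^{-j}$. Together with \eqref{compare} and $t\le2B$, this gives $|\gamma^{(j)}|\le C\ell^{-j}$ on all of $\hat R$. Since $|J|\le h\min_J\ell$, \eqref{scaled} follows.
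\end{proof}

The last lemma of this section shows that a random linear term makes most parameters regular.

\begin{lemma}\label{lem:tilt}
Let $u:\M\to\R$ be continuous, and let $b$ be uniform on $[-\tau,\tau]^n$. The probability that $u+\langle b,\cdot\rangle$ is not $\lambda$-regular is at most $C\lambda/\tau$, where $C$ depends only on $n$.
\end{lemma}

\begin{proof}
Fix $l$ and all coordinates of $b$ except $b_l=t$. Denote the perturbed function by $u_t$, and put $m(t)=\min_\M u_t$. The function $m$ is concave and $1$-Lipschitz on $\R$, so $\nu=-m''$ is a positive measure of mass at most $2$. Let $K=1/(2n\lambda)$. By the weak-type Hardy--Littlewood maximal inequality, all $t$ outside a set of length $C/K$ satisfy
\[
\nu([t-s,t+s])\le Ks\qquad\text{for every }s>0.
\]
At such a $t$, the function $m$ is differentiable, and $m(t+s)\ge m(t)+m'(t)s-Ks^2/2$ for all $s\in\R$.

If $x$ is any minimizer of $u_t$, then $m(t+s)\le m(t)+sx_l$, so $x_l=m'(t)$. For every $y\in\M$,
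\[
u_t(y)+sy_l\ge m(t+s)\ge u_t(x)+sx_l-Ks^2/2.
\]
Taking $s=(x_l-y_l)/K$ gives $u_t(y)-u_t(x)\ge n\lambda(y_l-x_l)^2$. By a union bound, these inequalities hold for all $l$ with probability at least $1-C\lambda/\tau$. Their average is the required growth inequality.
\end{proof}

\section{Error and Convergence Analysis}\label{sec4}

We first estimate the error along the weighted-sum path, and then turn to the entire front. The following lemma shows that the error in the front is quadratic in the error on the manifold.

\begin{lemma}\label{lem:square}
Assume only that $\|f_1\|_{C^2},\|f_2\|_{C^2}\le B$. Let $J\subset[-B,B]$ be a compact interval, and let $\gamma(\mu)$ minimize $\varphi_\mu$ for $\mu\in J$. Let $\tilde\gamma:J\to\M$ be continuous, agree with $\gamma$ at the endpoints, and satisfy $\dist(\gamma,\tilde\gamma)\le\varepsilon$ on $J$. Then:
\begin{enumerate}
\item[\bf(i)] every point of $F(\gamma(J))$ is within $C\varepsilon^2$ of $F(\tilde\gamma(J))$;
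\item[\bf(ii)] for positive $\mu\in J$, the point $F(\tilde\gamma(\mu))$ is within $C(1+1/\mu)\varepsilon^2$ of the Pareto front.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\grad\varphi_\mu(\gamma(\mu))=0$, Taylor's formula gives
\begin{equation}\label{gap}
\varphi_\mu(\tilde\gamma(\mu))\le\min_\M\varphi_\mu+C\varepsilon^2.
\end{equation}

{\bf(i)} Adding the optimality inequalities at two parameters shows that $f_2\circ\gamma$ is nonincreasing. Given $\nu\in J$, the intermediate value theorem therefore yields $\mu\in J$ with $f_2(\tilde\gamma(\mu))=f_2(\gamma(\nu))$. The difference $f_1(\tilde\gamma(\mu))-f_1(\gamma(\nu))$ is nonnegative by optimality of $\gamma(\nu)$, and is at most $C\varepsilon^2$ by \eqref{gap}.

{\bf(ii)} Choose an efficient $x$ with $z:=F(\tilde\gamma(\mu))-F(x)\in\R^2_+$. By \eqref{gap}, $z_1+\mu z_2\le C\varepsilon^2$.
\end{proof}

In particular, under exactly the assumptions of \cite{lac}, both distances are bounded by a multiple of the square of the right-hand side of \eqref{old}.

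\begin{theorem}\label{thm:path}
Assume \eqref{ass}, and let $0<\lambda\le1$ and $0<h\le h_0$. Algorithm~\ref{alg:graded} uses at most $C_0h^{-1}\lambda^{-A_1/r}$ anchor points. Let $J$ be a good interval, and allow errors of norm at most $\eta\le h_0/|J|$ in its endpoint velocities. Then $J$ is not skipped, and
\[
\max_{\mu\in J}\dist(\gamma(\mu),\tilde\gamma(\mu))\le C\,(h^4+\eta|J|).
\]
The conclusions of Lemma~\ref{lem:square} hold with $\varepsilon=C(h^4+\eta|J|)$. None of the constants depends on $\lambda$.
\end{theorem}

\begin{proof}
The count is Lemma~\ref{lem:mesh}(i). Let $J=[\mu^-,\mu^+]$ and $q=\gamma(\mu^+)$. By \eqref{scaled}, $\gamma(J)$ lies within $Ch$ of $q$. For small $h_0$, the curve $\Gamma=\Log_q\circ\gamma$ is therefore defined, and the chain rule gives $\|\Gamma^{(j)}\|\le C(h/|J|)^j$ for $1\le j\le4$.

Differentiating $\grad\varphi_\mu(\gamma(\mu))=0$ shows that $v_i=\dot\gamma(\mu_i)$ at both endpoints, as in \cite[Lemma 5]{lac}. For exact velocities, \eqref{herm} now gives
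\begin{equation}\label{tangent}
\|\Gamma-\tilde\Gamma\|\le Ch^4,\qquad\|\Gamma'\|+\|\tilde\Gamma'\|\le Ch/|J|.
\end{equation}
The velocity errors change $\tilde\Gamma$ by at most $C\eta|J|$, because the corresponding Hermite basis functions are bounded by $|J|$. After decreasing $h_0$, we have $\|\Gamma\|,\|\tilde\Gamma\|\le\rho$. The estimate follows from the uniform Lipschitz continuity of $\Exp_q$ on this ball.
\end{proof}

\begin{corollary}\label{cor:path}
Let $f_1,f_2\in C^\infty$, and let $I\subset(0,\infty)$ be a compact interval. Suppose that each $\varphi_\mu$, $\mu\in I$, has a unique minimizer with invertible Hessian. Then $R_\lambda=I$ for some $\lambda\in(0,1]$. For any such $\lambda$, any $\delta>0$ and any $N\ge C_\delta\lambda^{-\delta}$, Algorithm~\ref{alg:graded} with a suitable $h$ uses at most $N$ anchors and gives
\[
\max_{\mu\in I}\dist(\gamma(\mu),\tilde\gamma(\mu))\le C_\delta\lambda^{-\delta}N^{-4}.
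\]
The two distances in Lemma~\ref{lem:square} are at most $C_\delta\lambda^{-\delta}N^{-8}$. The constant $C_\delta$ depends only on $\M$, $I$, $\delta$ and a bound on the $C^r$ norms of $f_1,f_2$, where $r=r(\M,\delta)$.
\end{corollary}

\begin{proof}
The Hessian at each minimizer is positive definite. By uniqueness and compactness of $\M$, each $\varphi_\mu$ is regular with some positive constant. Lemma~\ref{lem:stable} and compactness of $I$ give a common constant $\lambda$. Apply Theorem~\ref{thm:path} with $r\ge\max\{7,8A_1/\delta\}$ and $h=C_0\lambda^{-A_1/r}/N$.
\end{proof}

We now consider Algorithm~\ref{alg:entire}, with exact velocities and $h\le h_0$. For the rest of this section, $\gamma(\mu)$, $R_\lambda$ and good intervals refer to the function $\psi_\mu$ in \eqref{pen}, and $C_0$ refers to the bound $B'$ of Remark~\ref{rem:alg}. Lemma~\ref{lem:square} is of no use here, because passing from $\psi_\mu$ to $f_1$ loses a factor $1/\sigma$. Instead, we estimate the region swept out between the exact and interpolated curves.

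Put $\bar F=(\bar f_1,f_2)$, so that $|\bar F-F|\le\sqrt n\,\sigma$. On a good interval $J=[\mu^-,\mu^+]$, write $\bar F(\gamma(\mu))=(U(\mu),V(\mu))$. The optimality condition is
\begin{equation}\label{kkt}
\sigma\,d\bar f_1=(\mu-V(\mu))\,df_2\qquad\text{at }\gamma(\mu).
\end{equation}
Adding the optimality inequalities at two parameters shows that $V$ is nondecreasing. Thus
\begin{equation}\label{mono}
V'\ge0,\qquad\sigma U'=(\mu-V)V'.
\end{equation}
With the notation of the proof of Theorem~\ref{thm:path}, define
\[
H(\mu,s):=\Exp_q\bigl((1-s)\Gamma(\mu)+s\tilde\Gamma(\mu)\bigr),\qquad W_J:=\bar F\bigl(H(J\times[0,1])\bigr).
\]
The maps $H(\mu^-,\cdot)$ and $H(\mu^+,\cdot)$ are constant, and \eqref{tangent} gives
\begin{equation}\label{strip}
\|\partial_\mu H\|\le Ch/|J|,\qquad\|\partial_sH\|\le Ch^4.
\end{equation}

\begin{lemma}\label{lem:strip}
There is a constant $C_1$ such that the following statements hold on every good interval $J$.
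\begin{enumerate}
\item[\bf(i)] $\area(W_J)\le Ch^9$.
\item[\bf(ii)] Let $\mu_0\in J$ and $z\succeq\bar F(\gamma(\mu_0))+C_1h^8\one$. If $z\notin\bar F(\tilde\gamma(J))+\R^2_+$, then $z\in W_J$. More precisely, $z=\bar F(H(\mu,s))$, where either $\mu\le\mu_0$ or $U$ is nonincreasing on $[\mu_0,\mu]$.
\item[\bf(iii)] Every point of $\bar F(\gamma(J))$ is within $Ch^5$ of $\bar F(\tilde\gamma(J))$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf(i)} By \eqref{kkt}, the two-form $d\bar f_1\wedge df_2$ vanishes at $\gamma(\mu)$. Its norm at $H(\mu,s)$ is therefore at most $Ch^4$. By \eqref{strip}, the Jacobian determinant of $\bar F\circ H$ is at most $Ch^9/|J|$ in absolute value. The area formula gives the claim.

{\bf(ii)} Starting from $\mu_0$, move to the right if $V(\mu_0)>\mu_0$, and to the left if $V(\mu_0)<\mu_0$. Stop at the first parameter $\mu_*$ at which $V(\mu_*)=\mu_*$, or at the end of $J$ if there is none. If $V(\mu_0)=\mu_0$, put $\mu_*=\mu_0$. By \eqref{mono}, $U$ does not increase during this motion. At $\mu_*$, either $H(\mu_*,\cdot)$ is constant, or $d\bar f_1(\gamma(\mu_*))=0$ by \eqref{kkt}. In both cases, for a suitable $C_1$,
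\[
\bar f_1(H(\mu_*,s))\le U(\mu_0)+C_1h^8\le z_1,\qquad0\le s\le1.
\]

Let $\Omega=[\mu^-,\max\{\mu_0,\mu_*\}]\times[0,1]$ and $\Phi=\bar F\circ H-z$. It suffices to show that $\Phi$ has a zero in $\Omega$. Suppose it has none. Since $\Omega$ is convex, $\Phi$ has a continuous polar angle $\vartheta:\Omega\to\R$. As $\Phi(\mu_0,0)\preceq0$, we may take $\vartheta(\mu_0,0)\in[\pi,3\pi/2]$.

Along the path $(\mu_0,0)\to(\mu^-,0)\to(\mu^-,1)$, we have $\Phi_2\le0$ because $V$ is nondecreasing. Hence $\vartheta(\mu^-,1)\in[\pi,2\pi]$. Along the path $(\mu_0,0)\to(\mu_*,0)\to(\mu_*,1)$, we have $\Phi_1\le0$. Hence $\vartheta(\mu_*,1)\in[\pi/2,3\pi/2]$. By continuity, $\vartheta(\mu,1)\in[\pi,3\pi/2]$ for some $\mu\in[\mu^-,\mu_*]$. This means $\bar F(\tilde\gamma(\mu))\preceq z$, a contradiction.

{\bf(iii)} Fix $\mu_0\in J$. Let $G(\mu)$ be the $2\times n$ matrix of $d\bar F(\gamma(\mu))$, extended by zero on the Euclidean normal space. Since $\gamma(J)$ has diameter at most $Ch$, we have $|G(\mu)-G(\mu_0)|\le C_2h$ on $J$. Taylor's formula and \eqref{strip} give
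\begin{equation}\label{lin}
e(\mu):=\bar F(\tilde\gamma(\mu))-\bar F(\gamma(\mu))=G(\mu_0)(\tilde\gamma(\mu)-\gamma(\mu))+O(h^5).
\end{equation}
Put $\Lambda=|G(\mu_0)|$. If $\Lambda\le4C_2h$, then $|e(\mu_0)|\le Ch^5$, and we are done. Assume from now on that $\Lambda>4C_2h$, so that $|e|\le C\Lambda h^4$ on $J$.

Let $T(\mu)$ be the unit vector in the direction $(\mu-V(\mu),\sigma)$. It is continuous in $\mu$. By \eqref{kkt}, the range of $G(\mu)$ lies in $\R T(\mu)$. By \eqref{mono}, $(U',V')$ is a nonnegative multiple of $T$. Put $T_0=T(\mu_0)$, and let $Z$ be a unit vector orthogonal to $T_0$. Since $Z^\top G(\mu_0)=0$,
\[
|\langle Z,T(\mu)\rangle|\,|G(\mu)|=|Z^\top G(\mu)|\le C_2h.
\]
As $|G(\mu)|\ge\Lambda/2$, we get $|\langle Z,T\rangle|\le2C_2h/\Lambda\le1/2$. By continuity, $\langle T_0,T\rangle\ge1/2$ on $J$.

Let $k(\mu)=\bar F(\gamma(\mu))-\bar F(\gamma(\mu_0))$. Then $\langle T_0,k\rangle$ is nondecreasing, and integration from $\mu_0$ gives
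\[
|\langle Z,k(\mu)\rangle|\le\frac{4C_2h}{\Lambda}\,|\langle T_0,k(\mu)\rangle|.
\]
Since $e$ vanishes at both ends of $J$, there is $\mu\in J$ with $\langle T_0,k(\mu)+e(\mu)\rangle=0$. At this parameter, $|\langle T_0,k\rangle|\le C\Lambda h^4$, so $|\langle Z,k\rangle|\le Ch^5$. Also $|\langle Z,e\rangle|\le Ch^5$ by \eqref{lin}. Therefore $|\bar F(\tilde\gamma(\mu))-\bar F(\gamma(\mu_0))|=|k(\mu)+e(\mu)|\le Ch^5$.
\end{proof}

We can now prove the main result. All errors are measured for the original, unperturbed problem \eqref{bo}.

\begin{theorem}\label{thm:front}
Let $f_1,f_2$ be arbitrary functions satisfying \eqref{ass}. There are $A$, depending only on $\M$, and $C,N_0$, depending only on $\M,r,B$, with the following property. For $N\ge N_0$, run Algorithm~\ref{alg:entire} with $h=(C_0/N)^{r/(r+64A_1)}$. It uses at most $N$ anchor points. With probability at least $1-Ch^{16}$, its output $X$ satisfies all of the following:
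\begin{enumerate}
\item[\bf(i)] $E_{\rm hv}(X)\le CN^{-8+A/r}$;
\item[\bf(ii)] $E_\infty(X)\le CN^{-5+A/r}$;
\item[\bf(iii)] $E_{\rm ws}(X)\le CN^{-8+A/r}$;
\item[\bf(iv)] $E_\infty(X)\le CN^{-8+A/r}$ if the front is convex.
\end{enumerate}
In particular, for $C^\infty$ objectives, $A/r$ can be replaced by any $\delta>0$.
\end{theorem}

\begin{proof}
Choose $N_0$ so that $h\le h_0$. Since $\lambda=h^{64}$, Theorem~\ref{thm:path} bounds the number of anchors by $C_0h^{-1-64A_1/r}=N$. Moreover, $h\le CN^{-1+64A_1/r}$. With $A=576A_1$, it therefore suffices to bound the four errors by $C(h^8+Nh^9)$, $Ch^5$, $Ch^8$ and $Ch^8$, respectively.

The random term in \eqref{pen} is $\sigma^2\langle a,x\rangle$. By Lemma~\ref{lem:tilt}, each $\mu\in I$ lies outside $R_\lambda$ with probability at most $C\lambda/\sigma^2=C\sigma^2$. The set of pairs $(\mu,a)$ with $\mu\in R_\lambda$ is closed, so Fubini's theorem applies. By Markov's inequality, $I\setminus R_\lambda$ has measure less than $\sigma$ with probability at least $1-C\sigma$. We work on this event.

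For any $x\in\M$, choose $\mu_0\in R_\lambda\cap[f_2(x)-\sigma,f_2(x)]$, and let $J$ be a good interval containing it. The inequality $\psi_{\mu_0}(\gamma(\mu_0))\le\psi_{\mu_0}(x)$ gives
\[
\tfrac12(V(\mu_0)-\mu_0)^2+\sigma U(\mu_0)\le\tfrac12\sigma^2+\sigma\bar f_1(x).
\]
Thus $U(\mu_0)\le\bar f_1(x)+\sigma/2$ and $V(\mu_0)\le\mu_0+C\sqrt\sigma$. Consequently,
\begin{equation}\label{cover}
\bar F(\gamma(\mu_0))\preceq F(x)+Ch^8\one.
\end{equation}

{\bf(i)} Let $W$ be the union of the sets $W_J$ over all good intervals. By \eqref{cover} and Lemma~\ref{lem:strip}(ii),
\[
D(\M)+Ch^8\one\subset(\bar F(X)+\R^2_+)\cup W.
\]
Translate both sides by $\sqrt n\,\sigma\one$. For some $t\le Ch^8$, it follows that $D(\M)+t\one$ is covered by $D(X)$ and a translate of $W$. Now \eqref{shift} and Lemma~\ref{lem:strip}(i) give $E_{\rm hv}(X)\le C(h^8+Nh^9)$.

{\bf(ii)} Combine \eqref{cover}, Lemma~\ref{lem:strip}(iii) and $|\bar F-F|\le\sqrt n\,\sigma$.

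{\bf(iii)} For a unit vector $w\in\R^2_+$, put $u_w=\langle w,F\rangle-\min_\M\langle w,F\rangle$. This function is nonnegative, and its Hessian is bounded by $C$. A geodesic step in the negative gradient direction shows that $\|\grad u_w\|^2\le Cu_w$. Taylor's formula then yields
\begin{equation}\label{nonneg}
u_w(y')\le C\bigl(u_w(y)+\dist(y,y')^2\bigr),\qquad y,y'\in\M.
\end{equation}
Apply \eqref{cover} to a minimizer $x$ of $u_w$. It gives $u_w(\gamma(\mu_0))\le Ch^8$, so $u_w(\tilde\gamma(\mu_0))\le Ch^8$ by \eqref{nonneg}.

{\bf(iv)} Let $x^*$ minimize $f_2$ among the minimizers of $f_1$, and put $t^*=f_2(x^*)$. The function $v(t)=\min\{f_1(y):f_2(y)\le t\}$ is convex and nonincreasing on $[\min f_2,t^*]$. It exceeds $v(t^*)$ for $t<t^*$, so it is strictly decreasing. Hence, for each $t$ in this interval, some $x_t\in\M$ satisfies $F(x_t)=(v(t),t)$. This point lies on the boundary of the convex set $D(\M)$. Thus $u_w(x_t)=0$ for some unit $w\in\R^2_+$.

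We claim that every $\mu\le t^*$ in a good interval satisfies
\begin{equation}\label{supported}
u_w(\gamma(\mu))\le C\sigma\qquad\text{for some unit }w\in\R^2_+.
\end{equation}
If $t:=V(\mu)\le t^*$, comparison with $x_t$ in \eqref{pen} gives $U(\mu)\le\bar f_1(x_t)$, which proves \eqref{supported}. If $V(\mu)>t^*$, comparison with $x^*$ gives $U(\mu)\le\bar f_1(x^*)$, and we take $w=(1,0)$.

Now let $x$ be efficient, and choose $\mu_0$ and $J$ as in \eqref{cover}. Then $\mu_0\le f_2(x)\le t^*$. Put $z=\bar F(\gamma(\mu_0))+C_3h^8\one$, where $C_3\ge C_1$, and suppose that $z\notin\bar F(\tilde\gamma(J))+\R^2_+$. Write $z=\bar F(H(\mu,s))$ as in Lemma~\ref{lem:strip}(ii). If $\mu>t^*$, then $t^*\in[\mu_0,\mu]$ and
\[
U(\mu)\le U(t^*)\le\bar f_1(x^*),
\]
where the last inequality follows from $\psi_{t^*}(\gamma(t^*))\le\psi_{t^*}(x^*)$. So \eqref{supported} holds for $\mu$ in every case.

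By \eqref{nonneg} and \eqref{strip}, $u_w(H(\mu,s))\le Ch^8$, with $C$ independent of $C_3$. On the other hand, the definition of $z$ and $\langle w,\one\rangle\ge1$ give $u_w(H(\mu,s))\ge C_3h^8-C\sigma$. For large $C_3$ this is a contradiction. Hence some point of $\bar F(X)$ is $\preceq z$. Since $x$ was an arbitrary efficient point, \eqref{cover} gives $E_\infty(X)\le Ch^8$.
\end{proof}

\begin{remark}
If $f_1,f_2$ are polynomials on the algebraic set $\M$, the approximation step of Algorithm~\ref{alg:graded} can be omitted. Then $\#\Sigma$ is bounded in terms of $\M$ and the degrees. By \eqref{count}, Algorithm~\ref{alg:entire} uses $O(h^{-1}\log(1/h))$ anchors. The same proof gives $E_{\rm hv}=O(N^{-8}\log^9N)$ and $E_\infty=O(N^{-5}\log^5N)$.
\end{remark}

\section{Test Problems and Lower Bounds}\label{sec5}

We analyze two families of problems. The first shows why the knots are graded. The second limits the accuracy of all approximations by cubic arcs, however they are computed.

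\subsection{Equally Spaced Knots}

On the unit circle, take $f_1(x)=-2\lambda x_1-x_2$, $f_2(x)=x_2$ and $I=[1,2]$. Put $b=(2\lambda,1-\mu)$. Then $\gamma(\mu)=b/|b|$ and
\[
\varphi_\mu(y)-\varphi_\mu(\gamma(\mu))=\tfrac12|b|\,|y-\gamma(\mu)|^2,
\]
so $R_\lambda=I$. Use $N$ equally spaced knots, and let $\lambda=1/(N-1)$. On the first interval, $\gamma(1+\lambda\theta)$ has polar angle $-\arctan(\theta/2)$, $0\le\theta\le1$. This function is not a cubic and does not depend on $N$. The interpolation error is therefore bounded below by a positive constant.

Thus an estimate $K(\lambda)N^{-4}$ for equally spaced knots requires $K(\lambda)\ge c\lambda^{-4}$ along this sequence. On the same problems, Corollary~\ref{cor:path} gives the error $O(N^{-4+\delta})$.

\subsection{Optimality of the Exponent}

Let $\M=(\R/2\pi\mathbb Z)^5$ be the flat torus. Denote by $\mathcal E_N(F)$ the infimum of $E_{\rm hv}(X)$ over all unions $X$ of at most $N$ cubic arcs.

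Use coordinates $(t,y_1,\dots,y_4)$ on the cube $K=[-2,2]^5\subset\M$. Fix a smooth function $\chi:\M\to[0,1]$, supported in the interior of $K$ and equal to $1$ on $[-\pi/2,\pi/2]^5$. Let $\zeta(t,y_1)\ge0$ be smooth, and suppose that for each $t$ it vanishes at some $y_1\in[-1,1]$. Define
\begin{equation}\label{example}
g_0=\sum_{j=2}^4(y_j-y_1^j)^2+\zeta(t,y_1),\qquad g=\chi g_0+1-\chi,\qquad F=(\sin t,\,-\sin t+g).
\end{equation}
The function $g$ is nonnegative and has a zero for every $t\in[-\pi/2,\pi/2]$. The front is therefore the segment $\{(s,-s):|s|\le1\}$, and it is convex.

\begin{lemma}\label{lem:lower}
There is an absolute constant $c_*\in(0,1/2]$ with the following property. Suppose that $\zeta(t,y_1)=b(y_1-\sin Lt)^2$ for $t$ in an interval $T\subset[0,1]$, where $b>0$ and $L|T|\ge20$. If $\varepsilon:=(c_*L|T|/N)^8$ satisfies
\begin{equation}\label{cond}
\varepsilon\le1,\qquad\sqrt{\varepsilon/b}+L\varepsilon\le\varepsilon^{1/8}/L,
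\end{equation}
then $\mathcal E_N(F)\ge|T|\varepsilon/20$.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Call the intervals $T_k=\{t:|Lt-k\pi|\le1\}$, $k\in\mathbb Z$, that lie in $T$ \emph{windows}. There are between $L|T|/5$ and $L$ windows. Their middle halves have total length at least $|T|/5$. By \eqref{cond}, $\varepsilon\le L^{-2}$, so $2\varepsilon\le1/(2L)$.

Let $X$ be a union of at most $N$ cubic arcs. Call a number $\tau$ in the middle half of a window \emph{served} if $(\sin\tau,-\sin\tau+\varepsilon)\in D(X)$. In that case, some $(t,y)\in X$ satisfies $g\le\varepsilon$ and $\sin\tau-\varepsilon\le\sin t\le\sin\tau$. This point lies in $K$ and satisfies $g_0\le\varepsilon$. Since $\sin2>\sin1$ and $\cos1>1/2$, we have $t\in[-1,1]$ and $|t-\tau|\le2\varepsilon$. Thus $t$ lies in the same window as $\tau$.

Each arc lifts to a polynomial curve in $\R^5$ of diameter less than $2\pi$, which meets at most $3^5$ lattice translates of $K$. Hence $X\cap K$ is covered by $CN$ polynomial curves $\theta\mapsto(t(\theta),y(\theta))$ of degree at most three. Fix one of them. The five polynomials $1,y_1,\dots,y_4$ are linearly dependent, so
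\[
\sum_{j=1}^4a_jy_j(\theta)=a_0,\qquad\text{where }\sum_{j=1}^4a_j^2=1.
\]
Wherever $g_0\le\varepsilon$, it follows that $|\sum_{j=1}^4a_jy_1^j-a_0|\le\sqrt\varepsilon$. The numbers $y_1\in[-2,2]$ satisfying this inequality form a bounded number of intervals. If one of them has length $d>0$, Lagrange interpolation at five equally spaced points of it bounds every $|a_j|$ by $C\sqrt\varepsilon\,d^{-4}$. Therefore $d\le C\varepsilon^{1/8}$.

The part of the curve in $K\cap\{g_0\le\varepsilon\}$ is thus covered by a bounded number of pieces on which $t$ and $y_1$ are monotone and $y_1$ varies by at most $C\varepsilon^{1/8}$. On one such piece, let $v_k$ be the variation of $y_1$ while $t\in T_k$. Then $\sum_kv_k\le C\varepsilon^{1/8}$.

On $T_k$, the derivative of $\sin Lt$ has absolute value at least $L/2$, and $g_0\le\varepsilon$ implies $|y_1-\sin Lt|\le\sqrt{\varepsilon/b}$. The values $t\in T_k$ attained on the piece with $g_0\le\varepsilon$ therefore lie in an interval of length at most $2(v_k+2\sqrt{\varepsilon/b})/L$. Enlarge these intervals by $2\varepsilon$ on each side and sum over $k$. By \eqref{cond}, the piece serves a set of measure at most
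\[
C\varepsilon^{1/8}/L+4\sqrt{\varepsilon/b}+4L\varepsilon\le C\varepsilon^{1/8}/L.
\]

All served numbers together have measure at most $CN\varepsilon^{1/8}/L=Cc_*|T|$. For small $c_*$, the unserved numbers in the middle halves have measure at least $|T|/10$. For each of them, the segment $\{(\sin\tau,-\sin\tau+s):0\le s\le\varepsilon\}$ lies in $[-1,1]^2\cap(D(\M)\setminus D(X))$. Since $\cos\tau\ge1/2$, these segments cover an area of at least $|T|\varepsilon/20$.
\end{proof}

\begin{theorem}\label{thm:lower}
The following statements hold on the flat five-dimensional torus.
\begin{enumerate}
\item[\bf(i)] There is a $C^\infty$ problem with a convex front such that $N^8\mathcal E_N(F)\to\infty$.
\item[\bf(ii)] For each $r\ge7$, there are $B$ and $c>0$ such that, for every sufficiently large $N$, some problem satisfying \eqref{ass} has a convex front and
\[
\mathcal E_N(F)\ge c\,N^{-8+48/(r+8)}.
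\]
\end{enumerate}
Both statements remain true with $E_\infty$ in place of $E_{\rm hv}$.
\end{theorem}

\begin{proof}
{\bf(i)} Let $\chi_0\ge0$ be smooth, supported in $(1,2)$, and equal to $1$ on $[5/4,7/4]$. In \eqref{example}, take
\[
\zeta(t,y_1)=\sum_{m\ge6}4^{-m^2}\chi_0(2^mt)\,(y_1-\sin(4^mt))^2.
\]
The series converges on $K$ with all derivatives. Its terms have disjoint supports in $t$, so $\zeta$ is admissible. For fixed $m$, apply Lemma~\ref{lem:lower} with $|T|=2^{-m-1}$, $L=4^m$ and $b=4^{-m^2}$. Condition \eqref{cond} holds for all large $N$. Hence
\[
\liminf_{N\to\infty}N^8\mathcal E_N(F)\ge\frac{c_*^8}{20}|T|^9L^8=\frac{c_*^8}{20}\,2^{7m-9}.
\]
Letting $m\to\infty$ proves the claim.

{\bf(ii)} Take $L=N^{6/(r+8)}$, $b=L^{-r}$, $\zeta=b(y_1-\sin Lt)^2$ and $T=[0,1]$. The $C^r$ norms of the objectives are bounded independently of $N$, and $L\ge20$ for large $N$. For $\varepsilon=(c_*L/N)^8\le1$, we have
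\[
\frac{\sqrt{\varepsilon/b}+L\varepsilon}{\varepsilon^{1/8}/L}=c_*^3L^{(r+8)/2}N^{-3}+c_*^7L^9N^{-7}\le c_*^3+c_*^7\le1.
\]
Lemma~\ref{lem:lower} gives $\mathcal E_N(F)\ge c_*^8(L/N)^8/20$, as required.

The last assertion follows from $E_{\rm hv}\le CE_\infty$.
\end{proof}

\section{Conclusions}\label{sec6}

With graded knots and a penalized, randomly perturbed scalarization, cubic Hermite interpolation approximates the entire Pareto front of every smooth bi-objective problem on a compact manifold. The hypervolume error is $O(N^{-8+\delta})$, and the same rate holds for the uniform error when the front is convex. These rates are optimal for cubic arcs, in the sense that $\delta$ cannot be taken to be zero.

Some questions remain open. We do not know the optimal uniform exponent for nonconvex fronts; our results place it between $5$ and $8$. The constant $A$ comes from quantifier elimination and is large, so Theorem~\ref{thm:front} is informative only for highly smooth objectives. Finally, the bounds count exact global solves, and we make no claim about the practical cost of computing $\Sigma$ in high dimension.

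\end{document}
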